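\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Scalar Proof of the Regret Bound for Coordinate Basis Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret of the Coordinate Basis Linear Bandit (CBL) algorithm of Yang, Xie and Lian, which splits a finite arm set into $K$ clusters of rank at most $l$. Their $\widetilde O(l\sqrt{KT})$ bound is obtained by reduction to the analysis of OFUL, and so rests on a self-normalized inequality for vector-valued martingales. We give a short direct proof with the same confidence radius and the same constants. It computes the effect of one pull on two scalars, the squared estimation error and a determinant. Concentration then follows from the fact that a sum of two independent real Gaussians is Gaussian, and the only tail bound quoted is Ville's inequality. The proof also covers two points that the reduction leaves open: the forced first visit to each cluster, and the possibility that there are more than $N/l$ clusters on $N$ arms.
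\end{abstract}

\section{Introduction}
In a stochastic linear bandit, each arm is a vector in $\mathbb R^d$ and its mean reward is an unknown linear function of that vector. Optimistic algorithms \citep{Auer,Dani,LinUCB,OFUL} estimate the function by regression and pull an arm with the largest upper confidence bound. A regression update takes order $d^2$ operations, which has motivated cheaper variants based on sketching \citep{SOFUL}.

\citet{CBL} proposed a different remedy for finite arm sets. Their algorithm, CBL, runs an exact regression inside each of several low-rank clusters, and chooses between clusters through stored upper confidence bounds called sentinels. To justify their main theorem, they identify each small regression with a $d$-dimensional one and then invoke the analysis of \citet{OFUL}. Written out, this route needs a multivariate Gaussian mixture, a separation of the estimation error into noise and bias, and the elliptical potential lemma.

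We prove the theorem directly from the update rule. The contributions are the following.
\begin{itemize}
\item \textbf{A Scalar Argument.} One rank-one computation and one convolution on the real line give both the confidence bound and the bound on the sum of widths. No vector-valued martingale, multivariate integral, noise--bias decomposition or $d$-dimensional regression appears.
\item \textbf{The Full Statement.} We obtain Theorem~1 of \citet{CBL} for the unmodified algorithm, with failure probability $\delta$ and no additive term, for all horizons at once. Only the cluster containing the best arm has to respect the algorithm's confidence radius, and this is what keeps the failure probability at $\delta$.
\end{itemize}

\section{Related Work}
\textbf{Linear Bandits.}
Bounding the sum of squared regrets through optimism and a telescoping determinant is the scheme of \citet{Dani} and \citet{OFUL}, and we keep it. The theorem proved here is due to \citet{CBL}. The same authors had earlier given the same bound for a sketch-based version of the algorithm \citep{CSLB}.

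\textbf{Recursions and Mixtures.}
Following the squared least-squares error one observation at a time goes back at least to \citet{LaiWei}. \citet{Dani} combine such a recursion with Freedman's inequality, which gives a larger radius than the one CBL uses. The exact identity~\eqref{eq:step} below is a one-step form of a known identity for online ridge regression \citep{AW,ZV}, and \citet{ZV} connect it with Gaussian predictive densities. \citet{Dekel} and \citet{JunKim} build confidence sets from relations of this kind.

Gaussian mixtures of exponential supermartingales are due to \citet{Robbins}. The inequality in Lemma~\ref{lem:main}(b) is also known: \citet{Flynn} and \citet{Kirschner} derive it from multivariate Gaussian mixtures. Our supermartingale equals the prior--posterior ratio studied by \citet{Kirschner}, who also show that mixing can be done one round at a time. We verify its supermartingale property from the scalar recursion, without introducing a prior or a posterior.

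\section{Problem Setting}
\subsection{Notation and Definition}
We write $\|\bm z\|$ for the Euclidean norm, $\|\bm z\|_{\bm M}^2=\bm z^\top\bm M\bm z$ for positive definite $\bm M$, and $v_+=\max\{v,0\}$. The density of the real Gaussian $\mathcal N(0,v)$ is $\varphi_v$.

We use the inequality of \citet{Ville}: if $(W_t)_{t\ge1}$ is a nonnegative supermartingale with $W_1=1$, then $\mathbb P(\exists t:W_t\ge1/p)\le p$ for every $p\in(0,1)$. This is Markov's inequality applied at the first crossing time.

\subsection{Stochastic Linear Bandits}
A fixed set $\mathcal A$ of $N$ arms in $\mathbb R^d$ is given. In round $t$ the learner pulls $\bm x_t\in\mathcal A$ and observes $y_t=\langle\bm x_t,\bm\theta^*\rangle+\eta_t$. Let $\mathcal F_t$ be generated by $\bm x_1,y_1,\dots,\bm x_{t-1},y_{t-1},\bm x_t$. The model of \citet{CBL} provides the following two conditions.

\begin{assumption}\label{as:noise}
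For all $t$ and all $\alpha\in\mathbb R$, $\mathbb E[\exp(\alpha\eta_t)\mid\mathcal F_t]\le\exp(\alpha^2R^2/2)$.
\end{assumption}
\begin{assumption}\label{as:norm}
$\|\bm\theta^*\|\le S$, and every arm has norm at most $L$.
\end{assumption}

Fix a best arm $\bm x^*$, and put
\[
\mu^*=\langle\bm x^*,\bm\theta^*\rangle,\qquad
\Delta_t=\mu^*-\langle\bm x_t,\bm\theta^*\rangle,\qquad
\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_t .
\]

\section{Algorithm}
We first describe what the existing analysis leaves to be done, and then recall the algorithm. Throughout, $l\ge1$ is the integer rank bound and $K$ is the number of clusters, written $N_{\mathcal A}^l$ by \citet{CBL}.

\subsection{Limitations of the Existing Analysis}
\label{sec:limits}
\textbf{The Union Bound.} The radius used by CBL is the OFUL radius for failure probability $l\delta/N$. A union bound over the clusters therefore gives $Kl\delta/N$, which can exceed $\delta$. For example, $l+1$ linearly independent arms form two clusters, and the total is $2l\delta/(l+1)$.

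\textbf{First Visits.} The OFUL argument needs the upper confidence bound of the pulled arm to be at least $\mu^*$. CBL enters every cluster once because its sentinel starts at $+\infty$, even if all upper confidence bounds in that cluster are below $\mu^*$. These rounds need their own estimate.

\subsection{Coordinate Basis Linear Bandits}
\textbf{Clusters and Coordinates.} The warm-up reads the arms in order. It places each arm in the first cluster whose rank would remain at most $l$, and opens a new cluster if there is none. As in the original theorem, ranks and bases are exact. A second cluster is opened only after the first holds at least $l$ arms, and no cluster is empty. Hence
\begin{equation}\label{eq:count}
l+(K-1)\le N\quad\text{if }l\le N,\qquad\qquad K=1\quad\text{if }l>N .
\end{equation}

Let the columns of $\bm U_k$ be an orthonormal basis of the span of cluster $\mathcal C_k$. An arm $\bm x\in\mathcal C_k$ has coordinates $\bm z=\bm U_k^\top\bm x$. With $\bm\theta_k=\bm U_k^\top\bm\theta^*$ we have $\langle\bm x,\bm\theta^*\rangle=\bm z^\top\bm\theta_k$, $\|\bm z\|\le L$ and $\|\bm\theta_k\|\le S$. We pad these vectors with zeros so that they lie in $\mathbb R^l$, which affects no decision of the algorithm.

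Let $k_t$ be the cluster of $\bm x_t$ and $\bm z_t$ its coordinates. At the start of round $t$, cluster $k$ holds
\[
\bm M_{k,t}=\lambda\bm I+\sum_{j<t:\,k_j=k}\bm z_j\bm z_j^\top,\qquad
\bm w_{k,t}=\bm M_{k,t}^{-1}\sum_{j<t:\,k_j=k}y_j\bm z_j .
\]

\textbf{Confidence Ellipsoid.} Fix $\delta\in(0,1)$ and $\lambda>0$ with $\lambda\ge L^2$. Set $c=L^2/\lambda\le1$ and $s=S\sqrt\lambda$. The radius of \citet{CBL} is
\begin{equation}\label{eq:beta}
\beta_t=\rho_t+s,\qquad\text{where}\qquad
\rho_t=R\sqrt{g_t+2\ln\frac{N}{l\delta}},\qquad
g_t=l\ln\Bigl(1+\frac{tc}{l}\Bigr).
\end{equation}
The algorithm is defined when the expression under the root is nonnegative for $t\ge1$, which is automatic if $l\le N$. The index of an arm $\bm x\in\mathcal C_k$ with coordinates $\bm z$ is
\[
I_t(\bm x)=\bm z^\top\bm w_{k,t}+\beta_t\|\bm z\|_{\bm M_{k,t}^{-1}} .
\]
The analysis follows the squared error and the squared width,
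\[
Q_{k,t}=\|\bm w_{k,t}-\bm\theta_k\|^2_{\bm M_{k,t}},\qquad
u_t=\|\bm z_t\|^2_{\bm M_{k_t,t}^{-1}}\le c .
\]
Both are controlled by the next lemma, which we prove from scratch in Section~\ref{sec:step}.

\begin{lemma}\label{lem:main}
For every cluster $k$, whatever rule selects the arms:
\begin{enumerate}
\item[(a)] $\sum_{t\le T:\,k_t=k}u_t\le\frac32g_T$ for every $T$;
\item[(b)] for each $p\in(0,1)$, with probability at least $1-p$, we have $Q_{k,t}\le s^2+R^2\bigl(g_t+2\ln\frac1p\bigr)$ for all $t$.
\end{enumerate}
\end{lemma}

\textbf{Sentinel Strategy.} Each cluster has a sentinel $B_k$, initially $+\infty$. Round $t$ consists of three steps, with ties broken arbitrarily.
\begin{enumerate}
\item Choose a cluster $k_t$ with the largest sentinel.
\item Pull an arm $\bm x_t\in\mathcal C_{k_t}$ that maximizes $I_t$, and update the regression of that cluster.
\item Reset $B_{k_t}$ to $\max_{\bm x\in\mathcal C_{k_t}}I_{t+1}(\bm x)$.
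\end{enumerate}
The regression of an idle cluster does not change, and $\beta_t$ is nondecreasing. So if the last visit to cluster $k$ before round $t$ was in round $\tau-1$, then at the start of round $t$,
\begin{equation}\label{eq:sentinel}
B_k=\max_{\bm x\in\mathcal C_k}I_\tau(\bm x)\le\max_{\bm x\in\mathcal C_k}I_t(\bm x).
\end{equation}

\section{Theoretical Results}
\subsection{Regret Analysis}
\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:noise} and~\ref{as:norm} hold, and run CBL with the radius~\eqref{eq:beta} and a positive $\lambda\ge L^2$. With probability at least $1-\delta$, for all $T\ge1$,
\begin{equation}\label{eq:squares}
\sum_{t=1}^T\Delta_t^2\le8K\beta_T^2\,g_T,
\end{equation}
and consequently
\[
\mathrm{Regret}(T)\le2\beta_T\sqrt{2lKT\ln\Bigl(1+\frac{TL^2}{\lambda l}\Bigr)}=\widetilde O\bigl(l\sqrt{KT}\bigr).
\]
\end{theorem}

This contains Theorem~1 of \citet{CBL}, which assumes $\lambda\ge\max\{1,L^2\}$.

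\begin{proof}
The regret bound follows from~\eqref{eq:squares} by Cauchy--Schwarz. We assume $l\le N$. The degenerate case of a rank bound larger than the number of arms is settled in Appendix~\ref{app:small}.

\emph{The good event.} Let $k^*$ be the cluster of $\bm x^*$. Apply Lemma~\ref{lem:main}(b) to $k^*$ with $p=l\delta/N$, and to every other cluster with $p=\delta/N$. By~\eqref{eq:count}, these probabilities sum to at most $\delta$. Thus, with probability at least $1-\delta$, for all $t$ and $k$,
\begin{equation}\label{eq:good}
Q_{k^*,t}\le s^2+\rho_t^2\le\beta_t^2,\qquad Q_{k,t}\le s^2+\rho_t^2+2R^2\ln l .
\end{equation}
We work on this event.

\emph{One round.} By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|\bm z^\top(\bm w_{k,t}-\bm\theta_k)|\le\sqrt{Q_{k,t}}\,\|\bm z\|_{\bm M_{k,t}^{-1}} .
\end{equation}
Hence $I_t(\bm x^*)\ge\mu^*$ for all $t$, and so $B_{k^*}\ge\mu^*$ at all times. Call a round \emph{forced} if it is the first visit to a cluster other than $k^*$. In an unforced round, $I_t(\bm x_t)\ge\mu^*$. Indeed, if $k_t=k^*$ then $I_t(\bm x_t)\ge I_t(\bm x^*)$, and otherwise~\eqref{eq:sentinel} gives $I_t(\bm x_t)\ge B_{k_t}\ge B_{k^*}$. Applying~\eqref{eq:cs} to $\bm z_t$ now yields $0\le\Delta_t\le(\beta_t+\sqrt{Q_{k_t,t}})\sqrt{u_t}$, so
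\begin{equation}\label{eq:round}
\Delta_t^2\le2(\beta_t^2+Q_{k_t,t})\,u_t\qquad\text{in every unforced round.}
\end{equation}
In every round, forced or not, $\Delta_t^2\le(2LS)^2=4s^2c$.

\emph{Summation.} Write $g,\rho,\beta$ for $g_T,\rho_T,\beta_T$. If $K=1$, no round is forced, and \eqref{eq:good}, \eqref{eq:round} and Lemma~\ref{lem:main}(a) give $\sum_t\Delta_t^2\le6\beta^2g$. So let $K\ge2$.

If $g\le2l$, the trivial bound suffices. Since $e^v-1\le4v$ on $[0,2]$, we have $Tc=l(e^{g/l}-1)\le4g$, and therefore $\sum_t\Delta_t^2\le16s^2g\le8K\beta^2g$.

If $g>2l$, then $4s^2c\le2s^2g$. Also $2R^2\ln l\le R^2l\le\rho^2/2$, because $\rho^2\ge R^2g$. Each cluster has at most one forced round. By \eqref{eq:good}, \eqref{eq:round} and Lemma~\ref{lem:main}(a), its contribution to $\sum_t\Delta_t^2$ is at most
\[
2s^2g+3g\bigl(\beta^2+s^2+\tfrac32\rho^2\bigr)\le g\bigl(3\beta^2+5(s^2+\rho^2)\bigr)\le8\beta^2g .
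\]
Adding over the $K$ clusters proves~\eqref{eq:squares}.
\end{proof}

\subsection{The Effect of One Pull}
\label{sec:step}
\begin{proof}[Proof of Lemma~\ref{lem:main}]
Consider a round in which cluster $k$ is played. Drop the indices, mark updated quantities with a prime, and put $\bm e=\bm w-\bm\theta_k$ and $a=\bm z^\top\bm e$. The update is $\bm M'=\bm M+\bm z\bm z^\top$ and $\bm M'\bm w'=\bm M\bm w+y\bm z$. Since $y=\bm z^\top\bm w+\eta-a$, it gives
\[
\bm e'=\bm e+(\eta-a)(\bm M')^{-1}\bm z .
\]
The matrix $\bm M'\bm M^{-1}=\bm I+\bm z\bm z^\top\bm M^{-1}$ has determinant $1+u$ and maps $\bm z$ to $(1+u)\bm z$. In particular $\bm z^\top(\bm M')^{-1}\bm z=u/(1+u)$. Expanding $Q'=\|\bm e'\|_{\bm M'}^2$ gives $Q'=Q+a^2+2a(\eta-a)+\frac{u}{1+u}(\eta-a)^2$. Thus one pull has the effect
\begin{equation}\label{eq:step}
\det\bm M'=(1+u)\det\bm M,\qquad\qquad Q'=Q+\eta^2-\frac{(\eta-a)^2}{1+u}.
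\end{equation}

(a) Let $\gamma_t=\ln\det(\bm M_{k,t}/\lambda)$. The $l$ eigenvalues of $\bm M_{k,t}/\lambda$ sum to at most $l+(t-1)c$. By~\eqref{eq:step} and the AM--GM inequality,
\begin{equation}\label{eq:gamma}
\sum_{j<t:\,k_j=k}\ln(1+u_j)=\gamma_t\le g_{t-1}.
\end{equation}
Take $t=T+1$ and use $u\le\frac32\ln(1+u)$ for $u\in[0,1]$.

(b) We have $Q_{k,1}=\lambda\|\bm\theta_k\|^2\le s^2$. If $R=0$, the noise vanishes almost surely and $Q_{k,t}$ is nonincreasing by~\eqref{eq:step}. For $R>0$, let
\[
W_t=\exp\Bigl(\frac{Q_{k,t}-Q_{k,1}}{2R^2}-\frac{\gamma_t}{2}\Bigr),\qquad W_1=1 .
\]
This process changes only when cluster $k$ is played, and then by~\eqref{eq:step},
\[
\frac{W'}{W}
=\frac{\varphi_{R^2(1+u)}(\eta-a)}{\varphi_{R^2}(\eta)}
=\mathbb E_\xi\,\frac{\varphi_{R^2}(\eta-\xi)}{\varphi_{R^2}(\eta)}
=\mathbb E_\xi\exp\Bigl(\frac{\xi\eta}{R^2}-\frac{\xi^2}{2R^2}\Bigr).
\]
Here $\mathbb E_\xi$ averages over a real $\xi\sim\mathcal N(a,R^2u)$ with $\eta$ held fixed. The middle equality says that the convolution of $\mathcal N(a,R^2u)$ with $\mathcal N(0,R^2)$ is $\mathcal N(a,R^2(1+u))$.

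The quantities $W_t$, $k_t$, $a$ and $u$ are $\mathcal F_t$-measurable. For each fixed $\xi$, the last exponential has conditional mean at most $1$ by Assumption~\ref{as:noise}. By Tonelli's theorem, $(W_t)$ is therefore a nonnegative supermartingale. Ville's inequality gives $W_t<1/p$ for all $t$ with probability at least $1-p$. Taking logarithms and using~\eqref{eq:gamma} proves (b).
\end{proof}

\subsection{Comparison of the Proofs}
Table~\ref{tab:compare} lists the steps of the existing route and what replaces them. The more recent derivations of the confidence ellipsoid \citep{Flynn,Kirschner} also avoid the noise--bias decomposition, but they compute with multivariate Gaussian distributions. Substituting them into the existing route would leave both points of Section~\ref{sec:limits} untreated.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.52\textwidth}p{0.38\textwidth}}
\toprule
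\citet{CBL} with \citet{OFUL} & This proof\\
\midrule
Equivalence with $d$-dimensional ridge regression & Not needed\\
Vector self-normalized bound, by a multivariate mixture & Identity~\eqref{eq:step} and one scalar convolution\\
Separate estimates for noise and regularization bias & The initial value $Q_{k,1}\le s^2$\\
Elliptical potential and determinant--trace lemmas & Retained as the single line~\eqref{eq:gamma}\\
Forced rounds and $K>N/l$ not treated & Treated, with unchanged constants\\
\bottomrule
\end{tabular}
\caption{The two proofs, step by step.}
\label{tab:compare}
\end{table}

\section{Conclusion}
The regret bound of CBL follows from the one-pull identity~\eqref{eq:step}, Ville's inequality and optimism in a single cluster. The argument holds for all horizons simultaneously and does not need $\lambda\ge1$.

The individual tools are classical, and the order of the bound is unchanged. Like the original theorem, the result concerns a fixed arm set with exact bases. Truncated bases would introduce an approximation error that we have not analysed.

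\section{Use of AI Tools}
The proof and the text of this paper were produced by an AI system.

\appendix
\section{A Rank Bound Larger than the Number of Arms}
\label{app:small}
When $l>N$, the term $\ln(N/l)$ in~\eqref{eq:beta} is negative. The radius can then be smaller than the OFUL radius for failure probability $\delta$, so the reduction to OFUL does not apply. The original statement does not explicitly exclude this case, so we show that~\eqref{eq:squares} holds whenever the algorithm is defined.

By~\eqref{eq:count}, $K=1$. We may assume $N\ge2$, since a single arm has no regret. Define
\[
h(v)=2\ln\frac lN+N\ln\Bigl(1+\frac vN\Bigr)-l\ln\Bigl(1+\frac vl\Bigr)=\int_N^l\Bigl(\frac2m-f\Bigl(\frac vm\Bigr)\Bigr)dm,
\]
where $f(v)=\ln(1+v)-v/(1+v)$ is nonnegative and increasing on $[0,\infty)$. The coordinates fit in $\mathbb R^N$, so Lemma~\ref{lem:main}(b) holds with $N$ in place of $l$. Taking $p=\delta$, with probability at least $1-\delta$ we have $Q_{1,t}\le\beta_t^2+R^2h(tc)$ for all $t$. We work on this event.

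\emph{One round.} Let $q=\max\{\beta_t,\sqrt{Q_{1,t}}\}$. From $I_t(\bm x_t)\ge I_t(\bm x^*)$ and~\eqref{eq:cs},
\[
\Delta_t\le(q+\beta_t)\sqrt{u_t}+(q-\beta_t)\sqrt c .
\]
Multiply by $2\Delta_t$. Apply AM--GM to the first term, and $\Delta_t\le2s\sqrt c\le(q+\beta_t)\sqrt c$ to the second. Since $u_t\le c$, we obtain
\begin{equation}\label{eq:small}
\Delta_t^2\le(q+\beta_t)^2u_t+2c(q^2-\beta_t^2)\le4\beta_t^2u_t+4c(q^2-\beta_t^2)\le4\beta_t^2u_t+4cR^2h(tc)_+ .
\end{equation}

\emph{The extra term.} The function $1-f$ has antiderivative $3v-(2+v)\ln(1+v)$. It has a single zero $v_0>0$, and $v_0<16/3$ because $\ln(19/3)>35/19$. Substituting $f(v_0)=1$ into the antiderivative gives
\[
\int_0^\infty(1-f(v))_+\,dv=v_0-3+\frac1{1+v_0}<\frac73+\frac3{19}<\frac52 .
\]
The function $h$ is decreasing, and $\frac2m-f\le\frac2m(1-f)$ for $m\ge2$. Therefore
\[
c\sum_{t=1}^Th(tc)_+\le\int_0^\infty h(v)_+\,dv\le\int_N^l\frac2m\cdot\frac{5m}2\,dm\le5(l-2).
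\]

\emph{Summation.} Write $g=g_T$ and $\beta=\beta_T$. If $g\le5l/4$, then $Tc=l(e^{g/l}-1)\le2g$, because $e^v-1\le2v$ on $[0,5/4]$. The trivial bound $\Delta_t^2\le4s^2c$ then gives~\eqref{eq:squares}.

If $g>5l/4$, then
\[
g(g-1)-10(l-2)\ge\tfrac5{16}(5l-16)(l-4)\ge0,
\]
since $l$ is an integer. The radicand in~\eqref{eq:beta} is nonnegative at $t=1$ and $g_1\le1$, so $\beta^2\ge R^2(g-1)$. Summing~\eqref{eq:small} and using Lemma~\ref{lem:main}(a),
\[
\sum_{t=1}^T\Delta_t^2\le6\beta^2g+20R^2(l-2)\le6\beta^2g+2R^2g(g-1)\le8\beta^2g .
\]
This is~\eqref{eq:squares} with $K=1$. \qed

\end{document}
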